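\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{The Complexity of Martingale Calibration\\ with Finitely Many Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
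\maketitle

\begin{abstract}
We study the problem of deciding whether finitely many European option prices, quoted at several maturities, are generated by a martingale. For one asset the answer is given by explicit inequalities. We prove that for thirty assets the problem is EXPTIME-complete, so that, unconditionally, it has no polynomial-time solution. For two assets, absence of arbitrage and interiority of the price vector are PSPACE-complete, already for ordinary calls together with a single basket call. We also show that the admissible prices have no small linear or semidefinite description, and that the value of the martingale Benamou--Brenier problem with such constraints is PSPACE-hard to approximate.
\end{abstract}

\section{Introduction}

The question of when given distributions can be joined by a martingale goes back to V.~Strassen~\cite{Strassen}. Since call prices at all strikes determine the law of an asset~\cite{BL}, it is also a question about markets. It underlies martingale optimal transport~\cite{BHP} and the martingale Benamou--Brenier (MBB) problem~\cite{BBHK}. A market, however, quotes only finitely many options, and several recent works replace the marginals by finitely many moment constraints~\cite{GLW,KNS,CCLR}.

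Our starting point is the result of Kolesnikov, Novikova and Sokolov~\cite{KNS}. For one asset with initial law $\mu$ and one maturity, they seek the martingale coupling that is closest to a reference measure and has call prices $c_1,\dots,c_N$ at strikes $K_1<\dots<K_N$. They reduce this to a convex minimization over $\R^N$, provided that $c$ is interior to the set $\cC$ of admissible price vectors. They show that this happens exactly when
\begin{equation}\label{eq:one}
c_i>\int(x-K_i)_+\,\mu(dx)\ \text{ for all } i,\qquad
-1<\frac{c_2-c_1}{K_2-K_1}<\dots<\frac{c_N-c_{N-1}}{K_N-K_{N-1}}<0 .
\end{equation}
For one asset and any number of maturities, an explicit criterion of admissibility is due to Davis and Hobson~\cite{DH}.

We ask whether anything of this kind survives for a fixed number $d$ of assets. The data are finitely many prices
\begin{equation}\label{eq:calib}
\E(\theta_i\cdot S_{t_i}-K_i)_+=c_i,\qquad i=1,\dots,N,
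\end{equation}
of calls, basket calls and spread calls, and the unknown is a martingale $S$ in $\R^d_+$ with a given initial value. There are reasons to expect a positive answer. The set $\cC$ is convex, the dual variable is finite-dimensional, and no payoff depends on the path. Moreover, if finitely supported marginals are prescribed for every asset and date, then \eqref{eq:calib} is a linear program of polynomial size.

Problems with several assets have been considered from the computational side before. With one maturity and a growing number of assets they are NP-hard in general~\cite{BP}; see \cite{dAEG,NPX} for relaxations and algorithms. Numerical methods for several maturities are developed in~\cite{GO,EGLO}. PSPACE-hardness is known for games against nature~\cite{Pap85}, for multistage stochastic programs with decision-dependent probabilities~\cite{DS}, and for layered compound options~\cite{BrP}. None of these results gives a lower bound for European options on a fixed number of assets.

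Our main results give the following picture for the problem of detecting arbitrage in~\eqref{eq:calib}, that is, of deciding whether $c$ lies in the closure of $\cC$:
\[
\begin{array}{lll}
d=1: & \text{polynomial time} & \text{(known, \cite{DH})},\\
d=2: & \text{PSPACE-complete} & \text{(Theorem~\ref{thm:two})},\\
d\ge30: & \text{EXPTIME-complete} & \text{(Theorem~\ref{thm:exp})}.
\end{array}
\]
The last line also holds for the existence of an exactly calibrated martingale. Unlike NP-hardness or PSPACE-hardness, it excludes a polynomial-time criterion without any unproved hypothesis. Thus the passage from marginals to finitely many quotes, which looks like a simplification, turns a polynomial problem into a provably intractable one. The reason is that the quotes leave the model free to choose the positions of its atoms, and these positions can be made to store a computation.

We obtain three further results for two assets. First, the interiority condition, which is the analogue of \eqref{eq:one}, is also PSPACE-complete. Second, the closure of $\cC$ has no linear or semidefinite description of polynomial size, even with auxiliary variables (Corollary~\ref{cor:xc}). Third, the value of the MBB problem is PSPACE-hard to approximate even when $c$ is known to be interior (Theorem~\ref{thm:mbb}).

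The lower bounds on running time concern exact or high-precision calibration, and Remark~\ref{rem:easy} explains why they must. We have not tried to optimize the number $30$. For $3\le d\le29$ we only show that arbitrage detection is PSPACE-hard and lies in EXPTIME.

Section~\ref{sec:prelim} fixes the setting and gives the general upper bound. Section~\ref{sec:exp} proves the intractability theorem, and Section~\ref{sec:two} treats two assets. Section~\ref{sec:mbb} returns to the variational problem of~\cite{KNS}.

\section{Problem statement and preliminaries}\label{sec:prelim}

A \emph{market} with $d$ assets consists of a spot $S_0\in\mathbb Q^d$ with positive coordinates and of $N$ options $(t_i,\theta_i,K_i)$, where $t_i\in\{1,\dots,T\}$, $\theta_i\in\mathbb Q^d$ and $K_i\in\mathbb Q$. A \emph{model} is a square-integrable martingale $(S_t)_{t=0}^T$ in $\R^d_+$, on any filtered probability space, that starts at the spot. Put
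\[
C(S):=\bigl(\E(\theta_i\cdot S_{t_i}-K_i)_+\bigr)_{i\le N},\qquad
\cC:=\{C(S):S\text{ is a model}\}.
\]
Models can be mixed, so $\cC$ is convex. By separation, $c\notin\cl\cC$ means that some portfolio is quoted above its value in every model by a fixed margin. This is what we call arbitrage. Dates without options can be deleted, so we may assume $T\le N$.

The input is a market and a vector $c\in\mathbb Q^N$, written in binary. We call a rational number \emph{short} if it can be computed from the input in polynomial time. Constants described as ``small enough'' are positive and short. We write $|\cdot|$ for the maximum norm.

We use the following standard facts~\cite{Pap94}. Linear programming is solvable in polynomial time. Truth of quantified Boolean formulas with three literals per clause is PSPACE-complete. By the time hierarchy theorem, $\mathrm P\ne\mathrm{EXPTIME}$. If a polynomial-time test during a reduction shows that the instance is negative, the reduction outputs a fixed negative instance.

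\begin{remark}\label{rem:easy}
Fix $d$. If every $S^k_t$ is confined to a given finite set, then $S_t$ ranges over a grid of polynomial size. The masses $\PP(S_{t-1}=x,S_t=y)$ satisfy a linear system that expresses consistency of the marginals, the martingale property and \eqref{eq:calib}. Any nonnegative solution defines a calibrated Markov model. Hence the problem with finitely supported marginals is polynomial; compare~\cite{EGLO}.

If $S$ and the $\theta_i$ are bounded, the same linear program handles finitely many quotes up to an error $O(\varepsilon)$, in the prices and in the constraint $S\ge0$. Its size is polynomial in $N$ and $1/\varepsilon$, because each increment can be rounded, randomly and without bias, to a grid of mesh $\varepsilon/T$.
\end{remark}

\begin{proposition}\label{prop:upper}
Each of the properties $c\in\cC$, $c\in\cl\cC$ and $c\in\inte\cC$ can be decided in exponential time, even if $d$ is part of the input.
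\end{proposition}

\begin{proof}
For each option, record whether $\theta_i\cdot S_{t_i}>K_i$. The records available at date $t$ form the nodes of depth $t$ in a tree with $2^N$ leaves. For such a node $v$, put $p_v=\PP(v)$ and $z_v=\E[S_t;v]$. The pairs $(p_v,z_v)$ are nonnegative, equal $(1,S_0)$ at the root, and add up over children. If $t_i=t$, then $\theta_i\cdot z_v-K_ip_v$ has the recorded sign or vanishes, and the $i$th price is the sum of these quantities over the nodes with a positive record.

Call a solution of this linear system \emph{proper} if $p_v=0$ implies $z_v=0$. A proper solution defines a model, with values $z_v/p_v$, that has these prices. As long as some $p_v$ vanishes on the whole current polyhedron and $z_v$ does not, add the equation $z_v=0$. No proper solution is lost. At the end, the polyhedron is either empty or has a relative interior consisting of proper solutions.

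With the price equations included, this procedure decides whether $c\in\cC$. Without them, it represents $\cl\cC$ as a linear image of a polyhedron of exponential size. Finally, $c\in\inte\cC$ if and only if all the points $c\pm\varepsilon e_i$ lie in $\cl\cC$ for some $\varepsilon>0$.
\end{proof}

\section{Intractability theorem}\label{sec:exp}

\begin{theorem}\label{thm:exp}
For every fixed $d\ge30$, deciding whether $c\in\cC$ is EXPTIME-complete, and so is deciding whether $c\in\cl\cC$. In particular, neither problem has a polynomial-time algorithm.
\end{theorem}

The proof passes through recursively defined cones of fixed dimension. Each cone uses its predecessor twice, which a martingale can imitate by branching.

\begin{definition}
A \emph{cone program} consists of a polyhedral cone $\cK_0\subset\R^{14}$, polyhedral cones $A_1,\dots,A_n\subset\R^{28}$, and rational linear maps $M_1,\dots,M_n:\R^{28}\to\R^{14}$. All these cones are given by rational inequalities. The program defines
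\[
\cK_k:=M_k\bigl((\cK_{k-1}\times\cK_{k-1})\cap A_k\bigr),\qquad k=1,\dots,n .
\]
It is \emph{tame} if, for each $k$, every $w\in\cK_k$ has a preimage $v\in(\cK_{k-1}\times\cK_{k-1})\cap A_k$ with $|v|\le|w|$.
\end{definition}

The next lemma uses two known devices. One is Moore's representation of Turing machines by piecewise affine maps~\cite{Moore}. The other is the approximation of a conic by repeated folding, due to Ben-Tal and Nemirovski~\cite{BTN}, in the tent-map form of~\cite{Yar}.

\begin{lemma}\label{lem:cones}
Given a tame cone program and $w\in\mathbb Q^{14}$, it is EXPTIME-hard to decide whether $w\in\cK_n$.
\end{lemma}

\begin{proof}
We identify smaller spaces with coordinate subspaces of $\R^{14}$. For $k\le4$, a \emph{relation} on $[0,1]^k$ is a polyhedral cone of vectors $(\mu,g,g')\in\R\times\R^k\times\R^k$ whose coordinates all lie in $[0,\mu]$. We write $g\to g'$ if it contains $(1,g,g')$; these arrows determine the relation. One step of a program turns a relation $\cR$ into its square
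\[
\{(\mu,g,g''):\ (\mu,g,g'),\ (\mu,g',g'')\in\cR\text{ for some }g'\}.
\]
After $\ell$ squarings, an arrow stands for a chain of $2^\ell$ original arrows.

\emph{The machine.} Take a deterministic machine with one two-way tape that runs in exponential time, and an input word. We may assume that it erases the tape before accepting and that halting configurations are fixed points. Let $B$ be a large power of $2$. Code the tape symbols and the pairs (state, symbol) by distinct even digits in base $B$, with $0$ for the blank. A configuration becomes a point $z=(x,y)\in[0,1]^2$. The digits of $x$ list the tape to the left of the head, and those of $y$ list the head cell and the tape to its right.

One move is determined by the first digit of $x$ and the first two digits of $y$. Hence the transition map $F$ has the form $(x,y)\mapsto(\alpha_jx+\beta_j,\alpha'_jy+\beta'_j)$ on each of finitely many closed rectangles $D_1,\dots,D_J$. These are disjoint because the digits are even. Let $z_0$ be the initial configuration and $z_*$ the accepting one. Choose $\ell$, polynomial in the length of the word, so that the machine halts within $2^\ell$ moves and all configurations of its run have coordinates in
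\[
\mathbb D:=[0,1]\cap2^{1-2^\ell}\mathbb Z .
\]

\emph{The parabola.} Let $\cK_0$ be the relation on $[0,1]^2$ in which $(x,u)\to(x',u')$ means
\[
x'\le\min(2x,2-2x),\qquad u'-2x'=4u-4x .
\]
Let $P$ be the set of points from which a chain of $2^\ell$ arrows leads to $(0,0)$. We claim that
\begin{equation}\label{eq:sandwich}
\{(x,x^2):x\in\mathbb D\}\subset P\subset\{(x,u):u\ge x^2\}.
\end{equation}
If $x'=\min(2x,2-2x)$, then $(x,x^2)\to(x',x'^2)$, and $2^\ell$ iterations of this map send $\mathbb D$ to $0$. This gives the first inclusion. If $(x,u)\to(x',u')$ and $u'\ge x'^2$, then
\[
4u-4x+1=u'-2x'+1\ge(1-x')^2\ge(1-2x)^2,
\]
so $u\ge x^2$. This gives the second. After $\ell$ squarings and one further step, the program holds the cone $G\subset\R^5$ generated by $\{1\}\times P\times P$.

\emph{One move.} For $z=(x,y)$ put $\hat z=(x,x^2,y,y^2)$. There are affine maps $F_j$ of $\R^4$ such that $F_j\hat z=\widehat{F(z)}$ on $D_j$. Let $\cR_j$ be the relation with the arrows $g\to F_jg$, where
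\[
g=(x,u,y,v)\in P\times P,\qquad (x,y)\in D_j,\qquad F_jg\in[0,1]^4 .
\]
One step of a program passes from $G\times(\cR_1+\dots+\cR_{j-1})\subset\R^5\times\R^9$ to $G\times(\cR_1+\dots+\cR_j)$. Namely, it forms an element of $\cR_j$ from the $G$-component of the second copy and adds it to the first copy. After $J$ such steps we discard $G$ and are left with the relation $\cR=\cR_1+\dots+\cR_J$.

Let $z$ be a configuration of the run. By \eqref{eq:sandwich}, $\hat z\to\widehat{F(z)}$ is an arrow of $\cR$. It is the only arrow that leaves $\hat z$. Indeed, any such arrow is a convex combination of arrows $g_j\to F_jg_j$ of the $\cR_j$. The second inclusion in \eqref{eq:sandwich} and strict convexity of $x^2$ force $g_j=\hat z$ for each $j$ with positive weight, and $z$ lies in only one rectangle.

\emph{The run.} Square $\cR$ a further $\ell$ times. The resulting cone contains $w=(1,\hat z_0,\hat z_*)$ if and only if $F^{2^\ell}(z_0)=z_*$, that is, if and only if the machine accepts.

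In every cone above, the norm of a vector is its largest mass coordinate $\mu$. If unused components of a preimage are set to zero, its masses do not exceed the largest mass of the image. Thus the program is tame.
\end{proof}

\begin{lemma}\label{lem:market}
From a tame cone program and $w\in\mathbb Q^{14}$ one can construct, in polynomial time, a market with $30$ assets and a vector $c$ such that
\[
w\in\cK_n\iff c\in\cC\iff c\in\cl\cC .
\]
\end{lemma}

\begin{proof}
\emph{Three registers.} Let $R^0,R^1,R^2$ be cones, all initially equal to $\R^{28}$. An \emph{instruction} $(i,j,A)$, with $i\in\{1,2\}$ and $j\ne i$, replaces $R^i$ by $A\cap(R^i+R^j)$. Since $R^0$ never changes, $(i,0,A)$ simply sets $R^i=A$. Begin with $(1,0,\cK_0\times\{0\})$. Suppose that $R^1=\cK_{k-1}\times\{0\}$, and let $U$ be a complement of $\ker M_k$. Execute the following five instructions:
\begin{equation}\label{eq:round}
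\begin{array}{ll}
(2,0,\{(-v,v):v\in\R^{14}\}), & \\
(2,1,\{0\}\times\R^{14}), & \text{after which } R^2=\{0\}\times\cK_{k-1},\\
(1,2,A_k), & \text{after which } R^1=(\cK_{k-1}\times\cK_{k-1})\cap A_k,\\
(2,0,\ker M_k), & \\
(1,2,U), & \text{after which } R^1=\{x\in U:M_kx\in\cK_k\}.
\end{array}
\end{equation}
The injective map $x\mapsto(M_kx,0)$ on $U$ extends to a linear change of coordinates of $\R^{28}$. In the new coordinates $R^1=\cK_k\times\{0\}$, and we continue. Products of these $n$ changes, and their inverses, have short entries, so all instructions can be written in the original coordinates. Finish with the idle instruction $(2,0,\R^{28})$. We obtain a vector $X_0$ that lies in the final $R^1$ if and only if $w\in\cK_n$.

Number the instructions \emph{in reverse order} as $(i_t,j_t,B_t)$, $t=1,\dots,T$. The successive contents of the registers satisfy $R^i_T=\R^{28}$ and
\begin{equation}\label{eq:back}
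R^{i_t}_{t-1}=B_t\cap(R_t^{i_t}+R_t^{j_t}),\qquad R^i_{t-1}=R^i_t\quad(i\ne i_t).
\end{equation}
They are polyhedral cones, hence closed.

\emph{The quotes.} Take a triangle $e^0_0,e^1_0,e^2_0$ in $\mathbb Z^2$. Define triangles $(e_t^i)_i$ by
\[
e^{i_t}_t=2e^{i_t}_{t-1}-e^{j_t}_{t-1},\qquad e^i_t=e^i_{t-1}\quad(i\ne i_t).
\]
They are nondegenerate. Let $b^i_t$ be their barycentric coordinates. The assets are $S=(L,X)+\Lambda\mathbf 1\in\R^2\times\R^{28}$, where $L_0=e_0^1$ and $\Lambda$ is a large integer chosen below. The positive part of a rational affine function of $(L_t,X_t)$ is an option. We quote
\begin{align}
&\E\bigl(-b^i_t(L_t)\bigr)_+=0,\qquad \E\bigl(2b^i_t(L_t)-1\bigr)_+=b^i_t(L_0),\label{eq:q1}\\
&\E\Bigl(a\cdot X_{t-1}-\Lambda\|a\|_1\bigl(1-b^{i_t}_{t-1}(L_{t-1})\bigr)\Bigr)_+=0,\label{eq:q2}\\
&\E(S^k_T-2\Lambda)_+=0,\label{eq:q3}
\end{align}
for all $t,i,k$ and for every inequality $a\cdot x\le0$ defining $B_t$. As $B_1=\R^{28}$, no option matures at date $0$.

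Suppose that the prices of a sequence of models converge to $c$. By \eqref{eq:q3}, the sequence is uniformly integrable, and a weak limit point is a bounded model with prices $c$. So $c\in\cl\cC$ implies $c\in\cC$.

\emph{From a model to the cone.} Let $S$ be calibrated. The first quotes in \eqref{eq:q1} give $b^i_t(L_t)\in[0,1]$. On this interval $(2b-1)_+\le b$, with equality only at $0$ and $1$. Since $\E b_t^i(L_t)=b_t^i(L_0)$, the second quotes force $L_t=e_t^{I_t}$ for a random label $I_t$.

By affine independence, the martingale property determines the conditional law of $I_t$ given $\mathcal F_{t-1}$. The label $i_t$ becomes $i_t$ or $j_t$ with probability $1/2$ each, and the other labels stay. By \eqref{eq:q2}, $X_{t-1}\in B_t$ on $\{I_{t-1}=i_t\}$. On this event,
\[
X_{t-1}=\E[X_t\mathbf 1_{\{I_t=i_t\}}\mid\mathcal F_{t-1}]+\E[X_t\mathbf 1_{\{I_t=j_t\}}\mid\mathcal F_{t-1}].
\]
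Conditional expectations preserve closed convex cones. Backward induction and \eqref{eq:back} therefore give $X_t\in R_t^{I_t}$ almost surely. In particular $X_0\in R^1_0$, so $w\in\cK_n$.

\emph{From the cone to a model.} Let $X_0\in R^1_0$, let $I$ be the Markov chain just described, and put $L_t=e_t^{I_t}$. We construct $X_t\in R_t^{I_t}$. If $I_{t-1}\ne i_t$, put $X_t=X_{t-1}$. Otherwise write $X_{t-1}=v+v'$ with $v\in R_t^{i_t}$ and $v'\in R_t^{j_t}$. Put $X_t=2v$ if $I_t=i_t$ and $X_t=2v'$ if $I_t=j_t$. Then $(L,X)$ is a martingale.

The decompositions can be chosen with controlled size. If $j_t=0$, take $v=0$. For the second and third instructions of \eqref{eq:round}, the decomposition is unique and linear. For the fifth, let $v$ be the preimage of $M_kX_{t-1}$ provided by tameness. Taking the changes of coordinates into account, we get $|X_t|\le C|X_{t-1}|$ for a short $C\ge1$.

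Choose a short integer $\Lambda$ larger than $C^T|X_0|$ and than all $|e^i_t|$. Then $S$ is positive, and \eqref{eq:q1} and \eqref{eq:q3} hold. The payoff in \eqref{eq:q2} vanishes on $\{I_{t-1}=i_t\}$ because $X_{t-1}\in B_t$, and elsewhere because $|X_{t-1}|\le\Lambda$. Hence $c\in\cC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Lemmas~\ref{lem:cones} and~\ref{lem:market} give hardness for $d=30$, and additional assets may be left unquoted. Proposition~\ref{prop:upper} gives the upper bound. The last assertion follows from $\mathrm P\ne\mathrm{EXPTIME}$.
\end{proof}

The following example shows how far the atoms of a calibrated model can be from any grid suggested by the data.

\begin{example}
Start from the relation $x\to x/2$ on $[0,1]$, square it $\ell$ times, and then discard the last coordinate. The final cone contains $w=(1,1)$, so Lemma~\ref{lem:market} produces admissible quotes of total length polynomial in $\ell$. Consider any calibrated model. On $\{I_2=1\}$, three fixed linear forms in $X_2$ with short coefficients take values $(\mu,x,2^{-2^\ell}x)$, and $x>0$ with positive probability. Hence, if the values of the model are rational, some of them need exponentially many digits.
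\end{example}

\section{The case of two assets}\label{sec:two}

\begin{theorem}\label{thm:two}
Let $d=2$. Deciding whether $c\in\cl\cC$ and deciding whether $c\in\inte\cC$ are PSPACE-complete. Moreover, it is PSPACE-hard to distinguish $c\in\inte\cC$ from $c\notin\cl\cC$, even if one option is a call on $S^1_T+S^2_T$ and all the others are calls on a single asset.
\end{theorem}

Without the basket call, the two assets can be calibrated independently by~\cite{DH}. The whole difficulty is therefore created by one quote.

We begin with a sequential version of the membership problem for correlation polytopes~\cite{Pit}, played against nature as in~\cite{Pap85}. Split $\{1,\dots,n\}$ into a set $\mathsf D\ni n$ of decision indices and a set $\mathsf R$ of random indices. A \emph{strategy} is a law $Q$ of $\beta\in\{0,1\}^n$ such that
\[
Q(\beta_k=1\mid\beta_1,\dots,\beta_{k-1})=\tfrac12,\qquad k\in\mathsf R .
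\]
Strategies form a polytope $\mathcal Q$. Put $h=1/(4n)$, and let $r_1,\dots,r_n$ be rational numbers with
\begin{equation}\label{eq:r}
r_k\ge1,\qquad r_k=1\ \text{ for }k\in\mathsf R,\qquad \textstyle\sum_k(r_k-1)\le h^2/16 .
\end{equation}
Set $\Pi_k=\prod_{j\le k}r_j^{\beta_j}$ and define $\Psi(Q)=(q,m)$ by
\[
q_k=\E_Q[\beta_k\Pi_k]\quad(k\in\mathsf D),\qquad m_k=\E_Q[\beta_k(\Pi_n-\Pi_k)]\quad(k<n).
\]

\begin{lemma}\label{lem:game}
Given $n$, $\mathsf R$, numbers satisfying \eqref{eq:r}, a rational vector $z$ and a rational $\eta>0$, it is PSPACE-hard to distinguish $z\in\Psi(\mathcal Q)$ from $\operatorname{dist}(z,\Psi(\mathcal Q))\ge\eta$.
\end{lemma}

\begin{proof}
\emph{One linear equation.} Take a quantified formula with three literals per clause. Add a first existential variable $x_*$. Replace each clause by its disjunction with $x_*$, and add the clause formed by the negations of these four literals. Truth is unchanged, and the clauses are now invariant under complementing all variables. Call the variables $x_1,\dots,x_v$, where $v\ge2$.

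Put an existential flag $x_0$ in front of them, and append four existential bits $w_1,\dots,w_4$ for each clause. For a clause with literals $l_1,\dots,l_4$, consider the equation
\begin{equation}\label{eq:clause}
x_0+l_1+\dots+l_4+w_1+\dots+w_4=5 .
\end{equation}
It can be solved for the $w$'s exactly when $x_0=1$ or the clause is satisfied. The left sides are decimal digits. Adding the equations with weights $1,10,100,\dots$ therefore gives one equivalent equation $a\cdot\beta=b$. Here $\beta$ lists all the bits, and $\mathsf R$ is the set of universal ones. After complementing the bits with negative coefficients, we have $a_k\ge0$, $a_n\ge1$ and $\beta_1=x_0$.

Define $\Psi_0(Q)$ to have the coordinates
\[
\E_Q\beta_k\quad(k\in\mathsf D),\qquad \E_Q\Bigl[\beta_k\sum_{j>k,\ j\in\mathsf D}a_j\beta_j\Bigr]\quad(k<n).
\]
For $j\in\mathsf R$ and $k<j$ we have $\E_Q\beta_j=1/2$ and $\E_Q\beta_k\beta_j=\frac12\E_Q\beta_k$. Hence $\E_Q(a\cdot\beta-b)^2=L(\Psi_0(Q))$ for an explicit affine function $L$.

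\emph{Moments that are known in advance.} Suppose that the formula is true. Mix a winning strategy equally with its mirror image. Under the resulting law, the signs $\epsilon_j=2x_j-1$ have mean zero. The numbers $\rho_{jk}=\E\epsilon_j\epsilon_k$, $j<k$, vanish when $x_k$ is universal. With probability $p=v^{-2}$, set $x_0=0$ and use this law. Otherwise set $x_0=1$ and draw $x$ from the density
\[
1-\frac p{1-p}\sum_{j<k}\rho_{jk}\epsilon_j\epsilon_k\ \ge0
\]
with respect to the uniform law. Universal bits remain conditionally fair, and $x_0,\dots,x_v$ are now pairwise independent.

Given $(x_0,x)$, choose the $w$'s uniformly among the solutions of \eqref{eq:clause}, independently for different clauses. If their required sum in a clause is $\tau$, then each has conditional mean $\tau/4$, and the product of two has conditional mean $\tau(\tau-1)/12$. So every $\E\beta_j\beta_k$ is the mean of an explicit polynomial of degree at most two in $x_0,\dots,x_v$. Consequently the value $z^*$ of $\Psi_0$ at this strategy can be computed in polynomial time without knowing the winning strategy, and $L(z^*)=0$.

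For an arbitrary formula, define $z^*$ by the same computation. If $L(z^*)\ne0$, the formula is false, so we may assume $L(z^*)=0$. If the formula is false, then, given $x_0=0$, the random bits follow a refuting strategy with probability at least $2^{-n}$. Thus $L(\Psi_0(Q))\ge2^{-n}Q(\beta_1=0)$ for all $Q$. The first coordinate of $z^*$ is $1-p$. It follows that $\operatorname{dist}(z^*,\Psi_0(\mathcal Q))\ge4\eta_1$ for a short $\eta_1>0$.

\emph{Perturbation.} Now write $\epsilon_k=2\beta_k-1$. The densities
\[
1+\sum_{k\in\mathsf D}\vartheta_k\epsilon_k+\sum_{k<n}\vartheta'_k\epsilon_k\epsilon_n,\qquad \|\vartheta\|_1+\|\vartheta'\|_1\le1,
\]
define strategies. On them $\Psi_0$ is an affine function of $(\vartheta,\vartheta')$ whose matrix is triangular, with diagonal entries $1/2$ and $a_n/4$. So $\Psi_0(\mathcal Q)$ contains a ball of short radius about the image $z^\circ$ of the uniform law.

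Put $z^1=(1-\delta)z^*+\delta z^\circ$ with $\delta$ small enough. For a true formula, $\Psi_0(\mathcal Q)$ contains a ball about $z^1$ of short radius $\eta_2\le\eta_1$. For a false one, $z^1$ is at distance at least $2\eta_1$ from this set.

Finally, let $r_k=1+\kappa a_k$ for $k\in\mathsf D$, and let $\Psi_\kappa$ be $\Psi$ with its $m$-coordinates divided by $\kappa$. Expanding the products gives $|\Psi_\kappa-\Psi_0|\le4\kappa\|a\|_1^2$ when $\kappa\|a\|_1\le1/2$. Take $\kappa$ so small that this error is below $\eta_2$ and \eqref{eq:r} holds. For a true formula, no hyperplane can separate $z^1$ from the polytope $\Psi_\kappa(\mathcal Q)$, so $z^1$ belongs to it. For a false formula, the distance is at least $\eta_1$. Multiply the $m$-coordinates of $z^1$ by $\kappa$ to get $z$, and put $\eta=\kappa\eta_1$.
\end{proof}

We next realize $\Psi(Q)$ by option prices, with $T=2n$. Put $y_k=1-kh$. Starting from $H_n=2$, define $\sigma_k$ and $H_{k-1}$ by
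\[
\sigma_k=1-\frac h{H_k-y_k},\qquad r_k\sigma_k=1-\frac h{H_{k-1}-y_k}.
\]
By induction, $0\le H_{k-1}-H_k\le4(r_k-1)/h$, so that
\[
2=H_n\le\dots\le H_0\le2+h/4 .
\]
All these numbers are short, since each step applies a M\"obius map with short coefficients. Put $y_k^+=y_{k-1}$ for $k\in\mathsf D$. For $k\in\mathsf R$, define $y_k^+\in(y_{k-1},y_{k-1}+h)$ by $\frac{\sigma_k}2y_k+(1-\frac{\sigma_k}2)y_k^+=y_{k-1}$.

A \emph{split} sends a point $x$ to two targets $x^-<x<x^+$ with the probabilities that preserve the mean. The first asset $Y$ starts at $1$ and moves only by the following splits:
\[
\begin{array}{l|c|c|l}
\text{date }t&x_t&x_t^-,\ x_t^+&\\ \hline
2k-1,\ k\in\mathsf D&y_{k-1}&y_k,\ H_{k-1}&\text{optional}\\
2k-1,\ k\in\mathsf R&y_{k-1}&y_k,\ y_k^+&\text{compulsory}\\
2k&y_k^+&y_k,\ H_k&\text{compulsory}
\end{array}
\]
Thus $Y_t$ lies in $F_t$, where $F_0=\{1\}$ and, for $k\ge1$,
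\[
F_{2k-1}=\{y_k,y_k^+,H_0,\dots,H_{k-1}\},\qquad F_{2k}=\{y_k,H_0,\dots,H_k\}.
\]
The source $x_t$ is the only point of $F_{t-1}\cup F_t$ in $(x_t^-,x_t^+)$.

Define labels $B_k=\mathbf 1_{\{Y_{2k-1}=y_k\}}$. Given a strategy $Q$, let $\PP_Q$ be the law under which an optional split is made with probability $Q(\beta_k=1\mid\beta_j=B_j,\ j<k)$. Put $\bar\sigma_k=\sigma_1\cdots\sigma_k$. By induction,
\begin{equation}\label{eq:law}
\PP_Q(Y_{2k}=y_k,\ B_1=\beta_1,\dots,B_k=\beta_k)=\bar\sigma_k\,Q(\beta_1,\dots,\beta_k)\,\Pi_k .
\end{equation}
For $k\in\mathsf R$ this uses the martingale property: the total probability of passing from $y_{k-1}$ to $y_k$ is $\sigma_k$, and half of it carries the label $1$.

The second asset is $Z_t=\E[\min(Y_T,2)\mid\mathcal F_t]$. It satisfies $Y_t-h/4\le Z_t\le Y_t$. The following options are quoted:
\begin{enumerate}
\item calls on $Y_t$ at the points of $F_t$ and at the midpoints between neighbouring points;
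\item calls on $Z_T$ at $y_n$, $(y_n+2)/2$ and $2$;
\item the call on $Y_T+Z_T$ with strike $7/2$;
\item for each $k<n$, the call on $Z_{2k-1}$ with strike $K_k=y_k+h/2$.
\end{enumerate}

For any $z=(q,m)$, define signed measures $\nu_t$ on $F_t$ as follows. Start from $\delta_1$ and split all the mass at $x_t$ when the split is compulsory. When it is optional, split the amount that sends mass $\bar\sigma_kq_k$ to $y_k$. Put $p_k=\nu_{2k-1}(\{y_k\})$.

Define the spot $Z_0$ and the first three groups of prices by integration against the $\nu_t$, with $Z_T=\min(Y_T,2)$. Define the fourth group by put--call parity from the put prices
\begin{equation}\label{eq:put}
(K_k-2)p_k+(2-y_n)\,\bar\sigma_n\bigl(p_k/\bar\sigma_k+m_k\bigr).
\end{equation}
The spot and the resulting price vector $c(z)$ are affine in $z$.

The model built from $Q$ has prices $c(\Psi(Q))$. Indeed, $Y_t\sim\nu_t$ by \eqref{eq:law}. Also, $Z_{2k-1}<K_k$ exactly when $B_k=1$. So the put has price $\E[(K_k-Z_T)B_k]$, which equals \eqref{eq:put} by \eqref{eq:law}. The converse holds in a stable form.

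\begin{lemma}\label{lem:rigid}
There is a short constant $C$, independent of $z$, with the following property. If a martingale $(Y,Z)$ has the spot determined by $z$ and prices within $\varepsilon$ of $c(z)$, then $\operatorname{dist}(z,\Psi(\mathcal Q))\le C\varepsilon$.
\end{lemma}

\begin{proof}
Let $g$ be the least distance between distinct points of $\bigcup_tF_t$. The constants in $O(\varepsilon)$ below are polynomial in $n$ and $1/g$, hence short.

Let $\hat Y_t$ be a point of $F_t$ nearest to $Y_t$. The distance to $F_t$ is piecewise affine, with kinks at quoted strikes. So is the linear interpolation of any function on $F_t$, extended by constants. Since $\nu_t$ has mass $1$ and mean $1$, we obtain
\begin{equation}\label{eq:near}
\E|Y_t-\hat Y_t|=O(\varepsilon),\qquad \PP(\hat Y_t=y)=\nu_t(\{y\})+O(\varepsilon).
\end{equation}
The analogous bounds hold for the rounding $\hat Z_T$ of $Z_T$ to $\{y_n,2\}$. In particular,
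\begin{equation}\label{eq:almost}
\E\bigl|\E[\hat Y_t-\hat Y_{t-1}\mid\mathcal F_{t-1}]\bigr|=O(\varepsilon).
\end{equation}

Let $\phi$ be the squared distance to $J_t=[x_t^-,x_t^+]$. Its integrals against $\nu_{t-1}$ and $\nu_t$ agree. By \eqref{eq:near} and \eqref{eq:almost}, the nonnegative variable
\[
\phi(\hat Y_t)-\phi(\hat Y_{t-1})-\phi'(\hat Y_{t-1})(\hat Y_t-\hat Y_{t-1})
\]
has mean $O(\varepsilon)$. It is at least $g^2$ unless $\hat Y_t=\hat Y_{t-1}$ or both values lie in $J_t$. A move within $J_t$ from an endpoint has a fixed sign, so by \eqref{eq:almost} it also has probability $O(\varepsilon)$. Hence, outside an event of probability $O(\varepsilon)$, the process moves only from $x_t$ and only to $x_t^\pm$.

On $\{\hat Y_{t-1}=x_t\}$, let $\alpha$ be the probability of staying at $x_t$, given the past of $\hat Y$. It is zero for a compulsory split, since then $x_t\notin F_t$. By \eqref{eq:almost}, the conditional law of $\hat Y_t$ differs by $O(\varepsilon)$, in mean total variation, from staying with probability $\alpha$ and splitting otherwise. The values of $\alpha$ along the paths allowed by the table define a strategy $Q$. Coupling one date at a time shows that the law of $\hat Y$ is within $O(\varepsilon)$ of $\PP_Q$ in total variation. By \eqref{eq:law} and $\bar\sigma_k\ge3/4$, the $q$-coordinates of $z$ and $\Psi(Q)$ differ by $O(\varepsilon)$.

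Put $W=\min(\hat Y_T,2)$. The variable
\[
(\hat Y_T-\tfrac74)_++(\hat Z_T-\tfrac74)_+-(\hat Y_T+\hat Z_T-\tfrac72)_+
\]
is nonnegative, and it is at least $1/4$ when $\hat Z_T\ne W$. The basket quote shows that its mean is $O(\varepsilon)$. Thus $\E|Z_T-W|=O(\varepsilon)$. It follows that, up to $O(\varepsilon)$ in $L^1$,
\[
Z_t=\hat Y_t-\xi_t,\qquad\text{where }\ \xi_t=\E[\hat Y_T-W\mid\mathcal F_t]\in[0,h/4].
\]
At $t=2k-1$ we have $\hat Y_t-\xi_t<K_k$ exactly when $\hat Y_t=y_k$. Therefore
\[
\E(K_k-Z_t)_+=\E[K_k-Z_t;\hat Y_t=y_k]+O(\varepsilon)=\E[K_k-W;\hat Y_t=y_k]+O(\varepsilon).
\]
The last expectation is within $O(\varepsilon)$ of the put price under $\PP_Q$. By \eqref{eq:put}, the $m$-coordinates also differ by $O(\varepsilon)$.
\end{proof}

The upper bound rests on a fact special to two assets: a planar subdivision has only linearly many edges.

\begin{lemma}\label{lem:pspace}
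For $d=2$, the properties $c\in\cl\cC$ and $c\in\inte\cC$ can be decided in polynomial space.
\end{lemma}

\begin{proof}
Take $1+S^1+S^2$ as numeraire. Under the corresponding measure, $\tilde S=(1,S)/(1+S^1+S^2)$ is a martingale in the standard triangle $\Delta\subset\R^3$. Each payoff becomes the positive part of a rational linear form. Let $G_t:\Delta\to\R^N$ list these payoffs, with zeros for options that do not mature at $t$.

Conversely, a finitely valued martingale in $\Delta$ with positive first coordinate comes from a model. Positivity can be arranged by an arbitrarily small contraction towards $\tilde S_0$. Hence the support function of $\cC$ at $\lambda$ is $f_1^\lambda(\tilde S_0)$, where
\[
f^\lambda_{T+1}=0,\qquad f_t^\lambda=\text{the concave envelope on $\Delta$ of }\ \lambda\cdot G_t+f^\lambda_{t+1}.
\]

We need \emph{sample points} for a family of $M$ linear forms on $\R^N$, to which we always add the coordinate forms. The set on which the forms have prescribed signs, if nonempty, is the relative interior of a pointed cone. It therefore contains a sum of at most $N$ generators of extreme rays. Each such generator is given, up to sign, by Cramer's rule applied to $N-1$ of the forms. Thus $M^{O(N^2)}$ explicit points realize all possible sign patterns.

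A \emph{table} is a finite set $V\subset\Delta$ of rational points, containing the corners, together with vectors $l_v\in\mathbb Q^N$ for $v\in V$. Its function at $\lambda$ is the concave envelope of $v\mapsto\lambda\cdot l_v$. For each $t$ we construct a list of tables such that, for every $\lambda$, all their functions are at most $f_t^\lambda$ and one of them equals $f_t^\lambda$. For $t=T+1$, take the corners with zero vectors.

Consider a table for date $t+1$. Form the linear functions
\[
\lambda\longmapsto\lambda\cdot\Bigl(l_v-\sum_{j=1}^3\alpha_j(v)\,l_{v_j}\Bigr),
\]
where $v\in V$, the points $v_1,v_2,v_3\in V$ form a triangle, and $\alpha_j$ are its barycentric coordinates. Their signs determine which triangles lift onto the graph of the envelope. They also determine the subdivision of $\Delta$ into maximal cells on which the envelope is affine. This subdivision has at most $3\,\#V$ edges.

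For each sample point, refine the subdivision by the at most $N$ lines along which $G_t$ has a kink. The refinement has a vertex set $V'$ with $\#V'\le5N^2\,\#V$. For $v'\in V'$, choose the first lifted triangle above it and put
\[
l'_{v'}=G_t(v')+\sum_j\alpha_j(v')\,l_{v_j}.
\]
These tables form the list for date $t$. The required inequality follows from concavity of $f^\lambda_{t+1}$. Equality holds when the old table is exact at $\lambda$ and the sample point has the signs of $\lambda$, because $\lambda\cdot G_t+f_{t+1}^\lambda$ is then affine on each cell of the refinement.

One more step, evaluating only at $\tilde S_0$, yields vectors $c^1,\dots,c^R$ with $f_1^\lambda(\tilde S_0)=\max_j\lambda\cdot c^j$. Now $c\in\cl\cC$ if and only if $\max_j\lambda\cdot(c^j-c)\ge0$ for all $\lambda$. Likewise, $c\in\inte\cC$ if and only if this maximum is positive for all $\lambda\ne0$. Both conditions can be tested at sample points for the forms $\lambda\cdot(c^j-c)$.

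It remains to bound the space. We have $\#V\le3(5N^2)^T$. Each step multiplies the number of tables by $(\#V)^{O(N^2)}$ and the length of the numbers by a constant. So all lists have at most exponential length. Given access to the previous list, a step needs only counters of polynomial length, arithmetic, comparisons and determinants. These operations are in NC, hence computable in space polylogarithmic in the length of their operands~\cite{Bor,Pap94}. Each step therefore runs in polynomial space. We compose the steps without storing the lists, recomputing each digit when it is requested. This multiplies the space by $O(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:pspace}, only hardness remains. Take an instance from Lemma~\ref{lem:game}. We may assume that the $\nu_t$ are probability measures, since otherwise the instance is negative. For a positive instance, $c(z)\in\cC$. For a negative one, Lemma~\ref{lem:rigid} gives $\operatorname{dist}(c(z),\cC)\ge\varepsilon_0:=\eta/C$.

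We construct an interior point of $\cC$. Consider the constant model, and all models in which one asset makes one split at one date, with targets among $0$, $5/2$, $4$ and the strikes. Suppose that a portfolio $\lambda$ has the same value in all of them. Then, for each $t$, its total payoff from date $t$ onwards is affine on $[0,4]$ along both coordinate lines through the spot. So is its payoff at each single date.

On the line $Y=1$, the basket call has its kink at $Z=5/2$, which is not a strike of $Z$. Hence the coefficients of the basket call and of the calls on $Z$ vanish. The other line then shows that $\lambda=0$. So the price vectors of these models affinely span $\R^N$, and their average $c^\circ$ lies in $\inte\cC$.

For $\delta$ small enough, $(1-\delta)c(z)+\delta c^\circ$ lies in $\inte\cC$ for a positive instance and outside $\cl\cC$ for a negative one.
\end{proof}

The same markets show that no formula resembling \eqref{eq:one} can exist, however it is found. Recall that $\mathrm{COR}(\ell)=\operatorname{conv}\{xx^\top:x\in\{0,1\}^\ell\}$. A polyhedron with $\mathrm{COR}(\ell)$ as an affine image needs exponentially many inequalities~\cite{FMPTW}, in fact at least $1.5^\ell$~\cite{KW}. A linear matrix inequality with this property has size $2^{\Omega(\ell^{2/13})}$~\cite{LRS}.

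\begin{corollary}\label{cor:xc}
For every $\ell\ge2$ there is a two-asset market with $O(\ell^4)$ options, of the kind described in Theorem~\ref{thm:two}, such that the following holds. Every description of $\cl\cC$ by linear inequalities, with any auxiliary variables, uses at least $1.5^\ell$ inequalities. Every such description by a linear matrix inequality has size $2^{\Omega(\ell^{2/13})}$.
\end{corollary}

\begin{proof}
Take $n=\ell^2$ bits $x_i$, $u_{ij}$, $w_{ij}$, $i<j\le\ell$, and the equations $x_i+x_j+2u_{ij}+w_{ij}=3$. For each $x$ they have a unique solution, and in it $u_{ij}=1-x_ix_j$. Combine them in base $10$ into one equation $a\cdot\beta=b$. Let $\mathsf R=\varnothing$ and $r_k=\rho^{a_k}$, where $\rho>1$ is rational and \eqref{eq:r} holds.

With $m_n=0$, we have $\E_Q[\beta_k\Pi_n]=q_k+m_k$ and $\E_Q\Pi_n=1+\sum_k(1-1/r_k)q_k$. So the conditions
\[
\E_Q\Pi_n=\rho^b,\qquad \textstyle\sum_ka_k\E_Q[\beta_k\Pi_n]=b\rho^b
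\]
define an affine subspace $\mathcal A$ of vectors $z$. On it, the spot $Z_0=2-(2-y_n)\bar\sigma_n\rho^b$ is constant. For $\xi=(a\cdot\beta-b)\log\rho$, the conditions give $\E_Q[\xi e^\xi-e^\xi+1]=0$. The integrand is positive unless $\xi=0$. Hence they hold exactly when $a\cdot\beta=b$ almost surely, and then $q_k+m_k=\rho^b\E_Q\beta_k$.

By Lemma~\ref{lem:rigid}, the set $\{z\in\mathcal A:c(z)\in\cl\cC\}$ equals $\mathcal A\cap\Psi(\mathcal Q)$, which maps affinely onto $\mathrm{COR}(\ell)$. A description of $\cl\cC$ thus yields one of the same size for $\mathrm{COR}(\ell)$.
\end{proof}

\section{Connection to the MBB problem}\label{sec:mbb}

One might hope that the difficulty lies only in checking interiority, and that the variational problem is tractable once interiority is granted. We show that this is not so. Fix a centred reference measure $\gamma\in\mathcal P_2(\R^d)$ and put
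\[
I(S)=\sum_{t=1}^T\E\,W_2^2\bigl(\operatorname{Law}(S_t-S_{t-1}\mid\mathcal F_{t-1}),\gamma\bigr),\qquad
I(c)=\inf\{I(S):C(S)=c\}.
\]
For Gaussian $\gamma$, this is the static form of the MBB cost~\cite{BBHK}. For one asset and one date, it is the problem of~\cite{KNS} with a deterministic initial value, up to an affine change of the objective and the constraint $S\ge0$. The next proof works with or without this constraint.

\begin{theorem}\label{thm:mbb}
Let $d=2$. Computing $I(c)$ with additive error at most $1$ is PSPACE-hard, even if $c$ is guaranteed to lie in $\inte\cC$ and only one quoted option involves both assets.
\end{theorem}

\begin{proof}
Write $\|\cdot\|$ for the Euclidean norm. Put $v(c)=\inf\{\E\|S_T-S_0\|^2:C(S)=c\}$ and $M=\int\|x\|^2d\gamma$. The triangle inequality for $W_2$, Minkowski's inequality and orthogonality of increments give
\[
\bigl|I(S)^{1/2}-(\E\|S_T-S_0\|^2)^{1/2}\bigr|\le(TM)^{1/2}.
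\]
Multiplying the spot, the strikes and the prices by $\Lambda$ preserves interiority and multiplies $v^{1/2}$ by $\Lambda$. So an approximation of $I$ with error $1$ yields $v(c)$ to any polynomial number of digits. It suffices to show that this is hard at interior points.

Take $c=c(z)$ and $\varepsilon_0$ from the proof of Theorem~\ref{thm:two}. Postpone the basket call to the new date $2n+1$, keeping its price. We may assume that the quotes of each single asset are admissible. This can be tested in polynomial time~\cite{DH}, and otherwise the instance is negative.

Then $c$ is admissible in the new market. Indeed, calibrate $Y$ and $Z$ independently up to date $2n$. Their laws at that date are determined by the quotes. Hence
\[
\E(Y_{2n}+Z_{2n}-\tfrac72)_+\le\E(Y_{2n}-\tfrac74)_++\E(Z_{2n}-\tfrac74)_+,
\]
and the right side is the basket quote. In the last step, multiply both assets by an independent variable that equals $R\ge1$ with probability $1/R$ and $0$ otherwise. As $R$ grows, the basket price increases continuously to $Y_0+Z_0$, so it attains the quote.

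The construction of $c^\circ$ applies to the new market. Thus $c'=(1-\delta)c+\delta c^\circ$ is interior for both positive and negative instances. Let $v^*$ be the sum of the variances of $y$ and $\min(y,2)$ under $\nu_{2n}$. For a positive instance no last step is needed, and mixing models gives
\[
v(c')\le v^*+16\delta .
\]

For a negative instance, let $S$ be calibrated to $c'$. Its prices are within $O(\delta)$ of $c$. Apply \eqref{eq:near} and the inequality $y^2\ge\hat y^2+2\hat y(y-\hat y)$ to both assets. This gives $\E\|S_{2n}-S_0\|^2\ge v^*-O(\delta)$.

Stopped at $2n$, the model must miss some price of the original market by at least $\varepsilon_0$. For $\delta$ small enough, this can only be the basket price. The basket payoff therefore changes by at least $\varepsilon_0/2$ in mean during the last step, so $\E\|S_{2n+1}-S_{2n}\|^2\ge\varepsilon_0^2/8$. Hence
\[
v(c')\ge v^*-O(\delta)+\varepsilon_0^2/8 .
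\]
For $\delta$ small enough, the two cases are separated by a short gap.
\end{proof}

\end{document}
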